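# Rademacher Penalization by Mutual Hold-Out and the Pruning of Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rademacher penalization bounds the generalization error of a classifier by a quantity computed from the sample and one sequence of random signs. Kääriäinen, Malinen, and Elomaa (2004) used it to obtain error guarantees for decision tree prunings. Their proof, like the standard ones, combines ghost sample symmetrization with McDiarmid's inequality. We give a proof that needs neither. The signs divide the sample into two parts, and each part is a test set for the worst hypothesis of the other. The only probabilistic tool is the binomial tail bound, whose short proof is included. The resulting bound is two-sided, covers the multi-class setting, and has a smaller confidence term than the original at every confidence level. We also reprove the structure theorem behind the $k$-REP algorithm and show that quadratic rather than cubic time suffices to evaluate the bound.

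**Keywords:** generalization error bounds, Rademacher penalty, hold-out estimation, decision trees, reduced error pruning

## 1. Introduction

The easiest generalization error bound to prove is the test set bound. A hypothesis chosen without looking at the test examples makes a binomially distributed number of mistakes on them. Bounds that hold uniformly over a hypothesis class usually take more work. In particular, the bounds based on *Rademacher penalties* (Koltchinskii, 2001; Bartlett and Mendelson, 2002) are proved by comparing the expectations of two suprema and then showing that the suprema are concentrated.

Kääriäinen et al. (2004) applied such a bound to the prunings of a decision tree. Their central guarantee (their Lemma 3, applied in their Section 5) is that, with probability at least $1-\delta$, the generalization error exceeds the error on $n$ pruning examples by at most twice the Rademacher penalty plus $5\sqrt{\ln(2/\delta)/(2n)}$. We take this as the main theorem. Its proof cites two results, the symmetrization inequality and the bounded difference inequality of McDiarmid (1989), and applies the latter twice.

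We show that the theorem follows directly from the test set bound. Take the hypothesis with the largest deviation on the examples with negative sign. It is independent of the examples with positive sign, so its deviation there is small. The Rademacher penalty bounds the difference of the two deviations, up to the difference in the sizes of the parts. Exchanging the parts and adding gives the theorem.

The other formal result proved by Kääriäinen et al., their Theorem 5, describes optimal prunings under a budget on growing set errors and leads to an algorithm for computing the penalty. We prove it too, so that no part of the guarantee rests on the original paper. There the ideas are standard, and our contribution is a shorter presentation and a sharper running time.

Section 2 contains the complete proof of the bound and compares it with earlier proofs. Section 3 expresses the penalty as a pruning problem, which Section 4 solves. Section 5 puts the parts together, and Section 6 concludes.

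## 2. Rademacher Penalties from Test Set Bounds

Let $(x_1,y_1),\ldots,(x_n,y_n)$ be drawn independently from a distribution $P$ on $\mathcal X\times\mathcal Y$, with any number of classes. Let $\mathcal H$ be a nonempty class of hypotheses $h\colon\mathcal X\to\mathcal Y$. Put $\ell_i(h)=1$ if $h(x_i)\ne y_i$ and $\ell_i(h)=0$ otherwise. The *generalization error* and the *empirical error* of $h$ are

$$\varepsilon_P(h)=P(h(x)\ne y),\qquad \hat\varepsilon_n(h)=\frac1n\sum_{i=1}^n\ell_i(h).$$

Let $r_1,\ldots,r_n$ be uniform random signs, independent of one another and of the sample. The *Rademacher penalty* is

$$R_n(\mathcal H)=\sup_{h\in\mathcal H}\left|\frac1n\sum_{i=1}^n r_i\ell_i(h)\right|.$$

As usual, suprema over $\mathcal H$ are taken to be measurable. This is automatic for countable classes, and hence for prunings.

We need one classical fact about coin tosses (Hoeffding, 1963).

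**Lemma 1 (Binomial tail bound)** *Let $X$ be binomial with parameters $m$ and $p$. For $s\in\{-1,+1\}$ and $t>0$,*

$$\mathbf P\left(s(mp-X)>\sqrt{mt/2}\right)\le e^{-t}.$$

**Proof** The case $m=0$ is trivial. The function $\varphi(\lambda)=\ln(1-p+pe^\lambda)-\lambda p$ has $\varphi(0)=\varphi'(0)=0$ and $\varphi''=q(1-q)\le 1/4$, where $q=pe^\lambda/(1-p+pe^\lambda)$. Hence $\mathbf E\,e^{\lambda(X-mp)}=e^{m\varphi(\lambda)}\le e^{m\lambda^2/8}$ for all real $\lambda$. For $\lambda>0$, Markov's inequality bounds the probability by $\exp(m\lambda^2/8-\lambda\sqrt{mt/2})$. Take $\lambda=\sqrt{8t/m}$. ∎

### 2.1 The Generalization Error Bound

Write $\eta(\delta,n)=\sqrt{\ln(2/\delta)/(2n)}$. The following theorem contains Lemma 3 of Kääriäinen et al. (2004).

**Theorem 2** *Let $0<\delta<1$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$|\varepsilon_P(h)-\hat\varepsilon_n(h)|\;\le\;2R_n(\mathcal H)+(2+\sqrt2)\sqrt{\frac{\ln(4/\delta)}{2n}}\;\le\;2R_n(\mathcal H)+5\eta(\delta,n).\tag{1}$$

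**Proof** Let $t=\ln(4/\delta)$, $A=\{i: r_i=-1\}$, $B=\{i: r_i=+1\}$, and $b=|B|-n/2$. Denote the deviation of $h$ on an index set $I$ by

$$\Delta_I(h)=\sum_{i\in I}\bigl(\varepsilon_P(h)-\ell_i(h)\bigr).$$

Since $\sum_i r_i=2b$, every $h$ satisfies

$$|\Delta_A(h)+b-\Delta_B(h)|=\Bigl|\sum_{i=1}^n r_i\ell_i(h)+b\bigl(1-2\varepsilon_P(h)\bigr)\Bigr|\le nR_n(\mathcal H)+|b|.\tag{2}$$

Condition on the signs and on the examples in $A$. Choose $f\in\mathcal H$ and $s\in\{-1,+1\}$ to maximize $s(\Delta_A(f)+b)$. This choice does not involve the examples in $B$, so $f$ makes a binomial number of mistakes on them. By Lemma 1, $s\Delta_B(f)\le\sqrt{|B|t/2}$ except with probability $\delta/4$. In that case (2), applied to $f$, gives

$$\sup_h|\Delta_A(h)+b|\le nR_n(\mathcal H)+|b|+\sqrt{|B|t/2}.\tag{3}$$

(If there is no maximizer, take pairs $(f,s)$ whose values increase to the supremum. The events that these values exceed the right-hand side of (3) are increasing, and each has conditional probability at most $\delta/4$. So does their union, which is the failure of (3).)

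Reversing all signs exchanges $A$ with $B$, negates $b$, and preserves $R_n(\mathcal H)$. Thus, except with probability $\delta/4$,

$$\sup_h|\Delta_B(h)-b|\le nR_n(\mathcal H)+|b|+\sqrt{|A|t/2}.\tag{4}$$

Lemma 1 applied to $|B|$ gives $|b|\le\sqrt{nt/2}$ except with probability $\delta/2$. Add (3) and (4), and use $\sqrt{|A|}+\sqrt{|B|}\le\sqrt{2n}$. With probability at least $1-\delta$, for all $h$,

$$n|\varepsilon_P(h)-\hat\varepsilon_n(h)|=|\Delta_A(h)+\Delta_B(h)|\le 2nR_n(\mathcal H)+(2+\sqrt2)\sqrt{nt/2}.$$

The second inequality in (1) holds because $t\le2\ln(2/\delta)$ and $(2+\sqrt2)\sqrt2<5$. ∎

For $\delta=0.01$, the value used in the experiments of Kääriäinen et al., the confidence term falls from about $8.14/\sqrt n$ to about $5.91/\sqrt n$. We do not claim that these constants are optimal.

### 2.2 Related Proofs

The usual proof goes back to Koltchinskii (2001), Bartlett et al. (2002), and Bartlett and Mendelson (2002). It is still the one found in recent texts (Bandeira et al., 2026, Theorem 9.5). The shortest version that we know applies McDiarmid's inequality once, to $\sup_h|\varepsilon_P(h)-\hat\varepsilon_n(h)|-2R_n(\mathcal H)$, and uses symmetrization to show that this variable has nonpositive mean. Written out in full, it has three ingredients:

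1. the exponential moment estimate of Lemma 1, in its form for general bounded variables;
2. a martingale decomposition of the difference of suprema, with bounds on the conditional ranges of the increments;
3. a ghost sample, Jensen's inequality, and a random exchange of real and ghost examples.

The proof above retains only the Bernoulli case of the first ingredient. The other two are replaced by (2) and the choice of a maximizer. They are not reproved in disguise: the argument never takes the expectation of a supremum, and it does not show that either supremum is concentrated. The theorem does not need these facts.

Two earlier ideas are close to ours. Fixing a bad hypothesis on one sample and testing it on an independent one is the idea of the symmetrization lemma of Vapnik and Chervonenkis (1971). There the second sample is a ghost sample, and the conclusion compares tail probabilities at fixed thresholds. Comparing two halves of the actual sample is the idea of the *maximum discrepancy* penalty of Bartlett et al. (2002). Its analysis again uses a ghost sample and McDiarmid's inequality (see also Younes, 2024, Section 23.6.2). We apply the first idea, in both directions, to the parts that the signs already define. We have not found this derivation in the literature.

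## 3. Prunings and Weighted Errors

Let $T$ be a decision tree with $d$ nodes, grown from $m$ *growing examples*. The $n$ examples of Section 2 now serve as *pruning examples*. For a node $N$, let $N_g$ be a leaf labeled with the majority class of the growing examples that reach $N$, with ties broken by a fixed rule. A *pruning* of the subtree at $N$ is either $N_g$ or, if $N$ is an inner node, a tree $\langle N,U_1,\ldots,U_q\rangle$ formed from prunings of the subtrees at its children.

For a pruning $U$, let $|U|$ be its number of nodes. Let $e_g(U)$ and $e_p(U)$ count its mistakes on the growing and pruning examples that reach its root. More generally, given weights $w=(w_1,\ldots,w_n)$, let $e_w(U)$ be the total weight of its mistakes on those pruning examples. Each example is routed to exactly one child, so for each of these error measures $e$,

$$e(\langle N,U_1,\ldots,U_q\rangle)=\sum_j e(U_j),\qquad |\langle N,U_1,\ldots,U_q\rangle|=1+\sum_j|U_j|.\tag{5}$$

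For an integer $k\ge0$, let $\mathcal H_k$ consist of the prunings $U$ of $T$ with $e_g(U)\le k$. Reduced error pruning, or REP (Quinlan, 1987), minimizes $e_p$ over the class $\mathcal H_m$ of all prunings. The $k$-REP algorithm of Kääriäinen et al. (2004) minimizes it over $\mathcal H_k$. For nonempty $\mathcal H_k$, the definition of the penalty reads

$$nR_n(\mathcal H_k)=\max\Bigl\{-\min_{U\in\mathcal H_k}e_r(U),\;-\min_{U\in\mathcal H_k}e_{-r}(U)\Bigr\}.\tag{6}$$

This is the reduction to error minimization due to Koltchinskii (2001), which Kääriäinen et al. extended to many classes by introducing complement labels. With signed weights, no new labels are needed.

## 4. Optimal Prunings under a Budget

We first restate the notion of optimality used by Kääriäinen et al. (2004, Definition 4).

**Definition 3** *A pruning $U$* beats *a pruning $T'$ of the same tree* at budget $k$ *if*

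- *$e_g(U)\le k$ and $e_p(U)<e_p(T')$, or*
- *$e_p(U)=e_p(T')$ and $|U|<|T'|$.*

*A pruning $T'$ is* $k$-optimal *if $e_g(T')\le k$ and no pruning beats it at budget $k$.*

Their algorithm in fact requires $e_g(U)\le k$ in the second item as well. The next result is their Theorem 5. The proof, a condensed form of their exchange argument, is valid under either reading.

**Theorem 4** *A $k$-optimal pruning $T'$ of a binary tree with root $N$ is either $N_g$ or $\langle N,U_1,U_2\rangle$, where $U_1$ is $u$-optimal, $U_2$ is $v$-optimal, and $u+v=k$.*

**Proof** If $T'=\langle N,U_1,U_2\rangle$, put $u=e_g(U_1)$ and $v=k-u\ge e_g(U_2)$. By (5), substituting a pruning that beats $U_1$ at budget $u$, or $U_2$ at budget $v$, would give a pruning that beats $T'$ at budget $k$. ∎

The algorithm can also be read directly from (5). Give $U$ the *cost* $(e_w(U),|U|)$. Costs are added componentwise and compared lexicographically. Let $F_N(j)$ be the least cost of a pruning at $N$ with exactly $j$ growing errors, or $\infty$ if there is none. We store it for $0\le j\le\min(k,m_N)$, where $m_N$ growing examples reach $N$. The *merge* of two tables is

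$$(F*G)(j)=\min_{u+v=j}\bigl(F(u)+G(v)\bigr),$$

with indices above $k$ discarded.

**Algorithm 5** *Find a pruning of least cost in $\mathcal H_k$.*

1. Visit the nodes $N$ from the bottom up. Let $L_N$ be the table whose entry at $e_g(N_g)$, if stored, is the cost of $N_g$, and whose other entries are $\infty$.
2. If $N$ is a leaf, set $F_N=L_N$. If it has children $N_1,\ldots,N_q$, merge their tables from left to right and set, entry by entry,
$$F_N=\min\{L_N,\ (0,1)+F_{N_1}*\cdots*F_{N_q}\}.$$
3. Select a least entry at the root and recover its pruning from the recorded minimizing choices.

We assume that $e_g(N_g)$ and $e_w(N_g)$ have been tabulated for all nodes, by routing each example once through $T$.

**Theorem 6** *If $\mathcal H_k$ is nonempty, Algorithm 5 finds a pruning of least cost in it with $O((m+d)(k+1))$ operations, whatever the degrees of the nodes.*

**Proof** Correctness follows by induction from (5), because addition preserves the lexicographic order. Discarded indices are never needed, since growing errors are nonnegative.

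List the growing examples in the left-to-right order of their leaves. A merge joins two adjacent intervals of this list. Let $\alpha$ and $\beta$ be their lengths, each capped at $k$. The merge examines $(\alpha+1)(\beta+1)\le\alpha\beta+2k+1$ pairs of entries. Charge the term $\alpha\beta$ to the pairs formed by one of the last $\alpha$ examples on the left and one of the first $\beta$ on the right. The two examples of such a pair are less than $2k$ positions apart. They are charged only once, because afterwards they lie in the same interval. The charges therefore total at most $2km$. There are fewer than $d$ merges, and the remaining work is $O(k+1)$ per merge and per node. ∎

If every inner node has at least two children and every leaf receives a growing example, then $d<2m$. As we may assume $k\le m$, the time is $O(m^2)$. The analysis of Kääriäinen et al. gives $O(m^3)$ for binary trees and a bound exponential in the degree for others.

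Dynamic programs of this kind are well known for the tree knapsack problem (Cho and Shaw, 1997) and for trading the size of a pruning against its accuracy (Almuallim, 1996; Harviainen et al., 2025). The charging argument is folklore in the analysis of such programs.

## 5. Combining the Bound and the Pruning Algorithm

The guarantee for the two-phase learning procedure now follows.

**Corollary 7** *Suppose that $T$ and $k$ are determined by the growing data, that $\mathcal H_k$ is nonempty, and that the pruning examples are drawn independently from $P$ and independently of the growing data. With probability at least $1-\delta$, every $h\in\mathcal H_k$ satisfies*

$$\varepsilon_P(h)\le\hat\varepsilon_n(h)+2R_n(\mathcal H_k)+5\eta(\delta,n).$$

*Three runs of Algorithm 5 produce a smallest pruning among the empirical error minimizers in $\mathcal H_k$, together with its bound.*

**Proof** Given the growing data, $\mathcal H_k$ is a fixed finite class. Apply Theorem 2 conditionally and average over the growing data. The run with all weights equal to $1$ finds the pruning, and the runs with weights $r$ and $-r$ give the penalty by (6). ∎

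The case $k=m$ is the guarantee for REP. The budget is then vacuous, so each table can be replaced by its least entry, and a run takes $O(d)$ operations.

## 6. Conclusion

The Rademacher penalty bound of Kääriäinen et al. (2004) is the sum of two test set bounds and a correction for the unequal sizes of the two parts of the sample. This accounts for the factor two in front of the penalty and removes both ghost samples and martingales from the proof. The statement loses no generality, and its confidence term becomes smaller.

The argument concerns the penalty computed from a single draw of signs, which is the one that the pruning algorithms evaluate. We leave open whether sharper binomial tail bounds give equally short proofs for localized penalties.
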